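# Order-Optimal Dimension-Free Tracking Bounds for Online Optimization of Switched LTI Systems under the Polyak–Łojasiewicz Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the exponential tracking bound of Bianchin, Poveda and Dall'Anese for gradient-flow control of switched linear plants can be improved. The cost is smooth and satisfies the Polyak–Łojasiewicz inequality with condition number $\kappa$. The plant is stable, has lag at most $T$, and starts at rest. We consider bounds
$$|u(t)-u_t^*|\le a\,e^{-bt}|u(0)-u_0^*|+\gamma\sup|\dot\omega|$$
whose constants are the same for all such plants, in every dimension. We allow every deterministic causal controller that observes the output cost only around the current output. For large $\kappa$, and up to universal factors, the best constants are $a=\sqrt\kappa$, $b=1/(\kappa T)$ and $\gamma=\kappa^2T$. The gradient flow attains all three at once. The lower bound on $\gamma$ holds even when the optimizer and the optimal value are constant in time. It comes from an example in which a slow, measured disturbance keeps replacing the route to the optimizer before the controller can complete it.

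## 1. Introduction

We study the limits of online optimization as a method for controlling switched linear time-invariant (LTI) plants
$$\dot x=A_\sigma x+B_\sigma u+E_\sigma\omega_t,\qquad y=Cx+D\omega_t. \tag{1}$$
Here $u\in\mathbb R^m$ is the input, $\omega_t$ is a disturbance, and $\sigma$ is a switching signal. The modes share the steady-state map $y=Gu+H\omega_t$. The input should follow the minimizer $u_t^*$ of
$$\phi_t(u):=\phi_u(u)+\phi_y(Gu+H\omega_t). \tag{2}$$

The standard controller for this task [2–4] is the gradient flow
$$\dot u=-\eta\big(\nabla\phi_u(u)+G^{\mathsf T}\nabla\phi_y(y)\big). \tag{3}$$
Bianchin, Poveda and Dall'Anese [1, Thm. 3.1] analyzed (3) for switched plants and smooth costs that satisfy the Polyak–Łojasiewicz (PL) inequality. Under gain and dwell-time conditions, they bound the tracking error by a decaying exponential plus a multiple of $\sup|\dot\omega|$. For a fixed plant and smoothness constant, their overshoot, decay rate and disturbance gain scale with the condition number as $\kappa^{1/2}$, $\kappa^{-1}$ and $\kappa^{5/2}$. They also propose a hybrid accelerated controller, which they analyze for convex costs. This leaves open whether momentum, resets, prediction or any other mechanism can improve the bound under the PL inequality alone.

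The closest lower bounds concern two other settings. For a *fixed* PL function, Yue, Fang and Lin [5] proved that first-order methods need $\Omega(\kappa\log(1/\varepsilon))$ queries. Later lower bounds treat generalized PL conditions [6] and minimax problems [7], again without time variation. For *strongly convex* costs whose minimizer moves by at most $\Delta$ per step, Madden, Becker and Dall'Anese [8] showed that gradient descent has tracking error of order $\kappa\Delta$. They also showed that $\sqrt\kappa\,\Delta$ is the optimal order when old costs may be queried. Rate limits for methods with an internal model are given in [9], and upper bounds for online gradient methods on PL costs in [10].

Under strong convexity, then, the tracking error is governed by the speed of the optimizer. Our main result is that this fails under the PL inequality. We construct problems whose optimizer does not move, while the error stays of order $\kappa^2T\sup|\dot\omega|$, where $T$ is the lag of the plant. This holds over any prescribed horizon, for every deterministic causal controller that obeys a prescribed input bound and observes $\phi_y$ locally. The dimension of the plant grows with the horizon and the input bound.

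We also show that every dimension-free exponential bound for these controllers has overshoot $\Omega(\sqrt\kappa)$ and rate $O(1/(\kappa T))$. A sharper analysis of (3) matches all three limits. Thus the disturbance gain of [1] can be lowered from $\kappa^{5/2}$ to $\kappa^2$, and no further improvement in order is possible uniformly over plants.

The rate limit is a transfer of [5] to continuous-time feedback. To our knowledge, the limits on the gain and the overshoot are new. The closest work on overshoot is [11], which bounds the path length of gradient flows on PL functions by $\sqrt\kappa$ times the initial distance, with examples reaching $\kappa^{1/4}/\log\kappa$. Our constructions use the resisting rotations of Nemirovsky and Yudin [12] and monotone chain links of the type introduced by Carmon, Duchi, Hinder and Sidford [13]. The new ingredient is a way for a disturbance of unit size to replace an entire chain of length proportional to $\kappa$, while preserving both the PL inequality and the optimizer.

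## 2. Preliminaries and Problem Statement

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm. The letters $c,K,K_1,K_2,\kappa_0$ denote positive universal constants. The value of $K$ may change from line to line.

### 2.1 Plants and Costs

A *plant* consists of the matrices in (1) together with a switching signal. Let $\Phi(t,t')$ be the transition matrix of $\dot x=A_\sigma x$.

**Assumption 1.** Each $A_\sigma$ is Hurwitz, and the matrices $X_u:=A_\sigma^{-1}B_\sigma$ and $X_\omega:=A_\sigma^{-1}E_\sigma$ do not depend on $\sigma$. The gains $G=-CX_u$ and $H=D-CX_\omega$ have norm at most one. There is a function $L$ such that, for $t\ge t'\ge0$,
$$|C\Phi(t,t')X_u|,\ |C\Phi(t,t')X_\omega|\le L(t-t'),\qquad \int_0^\infty L(t)e^{t/T}dt\le T. \tag{4}$$

We say that such a plant has *lag at most $T$*. The bounds on $G$ and $H$ only fix the units of $y$ and $\omega$. If the two kernels are bounded by $L_0e^{-\lambda_0(t-t')}$, then (4) holds with $T=(L_0+1)/\lambda_0$. This covers finitely many modes under a sufficiently large average dwell time [14].

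**Assumption 2.** The gradients of $\phi_u$ and $\phi_y$ are globally Lipschitz, with constants satisfying $\ell_u+\ell_y\le\ell$. The disturbance is continuously differentiable. For every $t$, the function $\phi_t$ is radially unbounded, has a unique minimizer $u_t^*$, and satisfies
$$|\nabla\phi_t(u)|^2\ge2\mu\big(\phi_t(u)-\phi_t(u_t^*)\big)\qquad\text{for all }u.$$

We put $\kappa:=\ell/\mu$. The PL inequality implies quadratic growth [15, Thm. 2 and its proof], so
$$\frac\mu2|u-u_t^*|^2\le\phi_t(u)-\phi_t(u_t^*)\le\frac\ell2|u-u_t^*|^2,\qquad |u-u_t^*|\le\frac{|\nabla\phi_t(u)|}{\mu}. \tag{5}$$

In [1], the disturbance must also come from a Lipschitz exosystem with a compact invariant set, and the optimizer must depend smoothly on it. All our lower-bound instances have these two properties.

### 2.2 Problem Statement

Fix a plant. An *instance* is a tuple $(\phi_u,\phi_y,\omega,u_0)$ satisfying Assumption 2. Unless stated otherwise, the plant starts at rest: $x(0)=-X_uu_0-X_\omega\omega_0$.

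**Definition 1.** A *controller* assigns to every instance a locally bounded measurable input with $u(0)=u_0$, subject to the following rule. Suppose one instance produces the input $u$ and the output $y$. Suppose a second instance has

- the same $\phi_u$ and $u_0$,
- the same disturbance on $[0,t]$, and
- an output cost that coincides with the first in a neighborhood of $y(t')$, for every $t'\le t$.

Then the second instance produces the same input on $[0,t]$.

A controller may therefore know the plant, $\phi_u$, $\ell$ and $\mu$. It may continuously measure $x$, $y$, $\omega_t$, and the value and derivatives of $\phi_y$ at $y(t)$. It may be nonlinear or hybrid and have unlimited memory. Every deterministic feedback law with this information and with unique, complete solutions qualifies, including both controllers of [1] on an LTI plant. A controller that holds a global model of $\phi_y$ does not qualify.

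**Problem 1.** Fix $\ell,\mu,T$. Call a triple $(a,b,\gamma)$ with $b>0$ *achievable* if every plant satisfying Assumption 1, of any dimension, has a controller such that
$$|u(t)-u_t^*|\le a\,e^{-bt}|u_0-u_0^*|+\gamma\sup_{0\le t'\le t}|\dot\omega_{t'}| \tag{6}$$
for all instances and all $t\ge0$. Determine the achievable triples.

The error in [1] also includes $x-x_t^*$, where $x_t^*$ is the optimal equilibrium. We use the input error because it does not depend on the choice of state coordinates.

## 3. Main Results

We first give the bound attained by the gradient flow, and then the limits that apply to all controllers.

### 3.1 Upper Bound via Online Gradient Descent

Let $\tilde x:=x+X_uu+X_\omega\omega_t$. To allow an arbitrary initial state, define
$$e_0:=\sup_{t\ge0}e^{t/T}|C\Phi(t,0)\tilde x(0)|,$$
which is zero when the plant starts at rest.

**Theorem 3.1.** *Under Assumptions 1 and 2, the controller (3) with $\eta=1/(4\ell T)$ satisfies*
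$$|u(t)-u_t^*|\le\sqrt\kappa\,e^{-t/(16\kappa T)}\big(|u_0-u_0^*|+2e_0\big)+10\,\kappa^2T\sup_{0\le t'\le t}|\dot\omega_{t'}|.$$

The proof is a standard dissipation argument. It saves a factor $\sqrt\kappa$ over [1] by keeping the disturbance term in the cost estimate and converting to distance only once.

### 3.2 Lower Bounds for Causal Controllers

The lower bounds need no switching. They use a cascade of $r$ first-order lags,
$$\dot x_1=\rho(u-x_1),\qquad \dot x_i=\rho(x_{i-1}-x_i)\quad(2\le i\le r),\qquad y=(\xi,\omega_t), \tag{7}$$
where $\xi:=x_r$, $\rho:=6r/T$, $u,x_i\in\mathbb R^{3M}$ and $\omega_t\in\mathbb R^{M+1}$. We show below that (7) has lag at most $T$ for all $r$ and $M$. When $\phi_u=0$, its steady-state cost is $\phi_t(u)=\phi_y(u,\omega_t)$.

**Theorem 3.2.** *Let $\kappa\ge\kappa_0$ and $T,\nu>0$. There is a number $R\ge c\,\kappa^2T\nu$ with the following property. Given $U\ge R$ and $t_f\ge T$, one can choose $r$ and $M$ so that, for every controller for (7), there is an instance such that:*

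- *$\phi_u=0$, $u_0=0$, and $|\dot\omega_t|\le\nu$ for all $t$;*
- *the optimizer $u^*$ and the optimal value are constant in time, and $|u^*|=R$;*
- *at least one of the following holds:*

  *(a) $|u(t)|>U$ for some $t\le t_f+T$;*

  *(b) $|\xi(t)-u^*|\ge R/2$ for all $t\le t_f$, and every subinterval of $[0,t_f]$ of length $T$ contains a time at which $|u(t)-u^*|\ge R/2$.*

*One can take $r=O(\log(\kappa U/R))$, and $M$ polynomial in $\kappa$, $U/R$ and $t_f/T$.*

The radius $R$ depends neither on the horizon nor on the input bound. A controller that respects the input bound cannot even halve the initial output error during the horizon.

The next theorem solves Problem 1 up to universal factors.

**Theorem 3.3.** *The triple $\big(\sqrt\kappa,\ 1/(16\kappa T),\ 10\kappa^2T\big)$ is achievable. Conversely, if $\kappa\ge\kappa_0$, every achievable triple satisfies*
$$a\ge c\sqrt\kappa,\qquad b\le\frac{1}{c\,\kappa T},\qquad\gamma\ge c\,\kappa^2T.$$
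*These inequalities remain necessary if (6) is required only for the plants (7), for all $r$ and $M$, and only for instances with $\phi_u=0$ and a constant optimizer.*

Each inequality holds whatever the other two constants are. For example, accepting slower convergence does not reduce the order of the overshoot or of the gain.

**Remark 1.** The lower bounds are worst-case statements over plants and dimensions. They do not exclude better constants for a particular plant or in a fixed dimension.

The example also gives a result for online optimization without a plant. No bound on the iterates is needed in this case.

**Corollary 3.4.** *Let $\kappa\ge\kappa_0$, $\Delta>0$, and $N,Q\in\mathbb N$. In a sufficiently large dimension, consider any deterministic algorithm that in round $k=0,\dots,N-1$ selects $Q$ points and then receives the values and gradients of $f_k$ at them. There are $\ell$-smooth functions $f_k$ satisfying the PL inequality with constant $\mu$, with a common unique minimizer and a common minimum value, such that*
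$$\sup_u|\nabla f_{k+1}(u)-\nabla f_k(u)|\le\ell\Delta$$
*and every selected point is at distance at least $c\,\kappa^2\Delta$ from the minimizer.*

## 4. Proofs

### 4.1 Proof of Theorem 3.1

Dividing the costs by $\ell$, we may take $\ell=1$, $\mu=1/\kappa$ and $\eta=1/(4T)$. Put $b=\eta\mu/4=1/(16\kappa T)$. Fix $t$, let $\nu=\sup_{[0,t]}|\dot\omega|$, and use the weighted norm
$$\|w\|^2:=\int_0^te^{2bt'}|w(t')|^2dt'.$$
Write $g=\nabla\phi_t(u)$ and $V=\phi_t(u)-\phi_t(u_t^*)$ along the trajectory, and let $\tilde y=y-Gu-H\omega_t=C\tilde x$.

**Step 1: the cost.** By (5), $|u_t^*-u_{t'}^*|\le\kappa|\omega_t-\omega_{t'}|$. The increment of the optimal value between $t'$ and $t$ lies between the increments of the cost at the fixed points $u_t^*$ and $u_{t'}^*$. Hence the optimal value has derivative $\langle\nabla\phi_y(Gu_t^*+H\omega_t),H\dot\omega_t\rangle$.

Since $|\dot u+\eta g|\le\eta|\tilde y|$ and $|u-u_t^*|\le\kappa|g|$, we obtain
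$$\dot V\le-\eta|g|^2+\eta|g||\tilde y|+\kappa|g|\nu\le-\frac\eta2|g|^2+\eta|\tilde y|^2+\frac{\kappa^2\nu^2}{\eta}.$$
The PL inequality gives $\frac\eta4|g|^2\ge2bV$. Integrating,
$$e^{2bt}V(t)+\frac\eta4\|g\|^2\le V(0)+\eta\|\tilde y\|^2+\frac{\kappa^2}{\eta}\|\nu\|^2. \tag{8}$$

**Step 2: the plant.** We have $\dot{\tilde x}=A_\sigma\tilde x+X_u\dot u+X_\omega\dot\omega$. Since $b\le1/(2T)$, the free response of $\tilde y$ has weighted norm at most $\sqrt T e_0$. By (4) and Young's convolution inequality,
$$\|\tilde y\|\le\sqrt Te_0+T\|\dot u\|+T\|\nu\|.$$
Moreover, $T\|\dot u\|\le\frac14(\|g\|+\|\tilde y\|)$. Therefore $\|\tilde y\|\le\frac13\|g\|+\frac43(\sqrt Te_0+T\|\nu\|)$, and
$$\|\tilde y\|^2\le\tfrac14\|g\|^2+8Te_0^2+8T^2\|\nu\|^2. \tag{9}$$

**Step 3: the interconnection.** Insert (9) into (8) and use $\|\nu\|^2\le8\kappa T\nu^2e^{2bt}$. This gives
$$V(t)\le e^{-2bt}\big(\tfrac12|u_0-u_0^*|^2+2e_0^2\big)+48\kappa^3T^2\nu^2.$$
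The theorem follows from $|u-u_t^*|^2\le2\kappa V$. ∎

### 4.2 Proof of Theorem 3.2

Steps 1 and 2 show how directions can be concealed from a continuous-time controller. Steps 3–5 construct the cost. Steps 6 and 7 construct the disturbance and conclude.

**Step 1: the plant.** From $x(0)=0$, the plant (7) gives $\xi=h*u$, where
$$h(t)=\frac{\rho^rt^{r-1}e^{-\rho t}}{(r-1)!}.$$
This is the $r$-fold convolution of an exponential probability density. Thus $0\le h\le\rho$, $\int h=1$ and $\int h^2\le\rho$.

The first kernel in (4) has norm $\int_{t-t'}^\infty h$, and the second is zero. Markov's inequality for the exponential moment gives
$$\int_t^\infty h\le\Big(1-\frac1{2r}\Big)^{-r}e^{-3t/T}\le2e^{-3t/T}.$$
So Assumption 1 holds with $L(t)=2e^{-3t/T}$.

Set $\tau:=T/36$. Then $\int_0^\tau h\le(\rho\tau)^r/r!\le(e/6)^r\le2^{-r}$. Suppose $t\le(k+1)\tau$ and $|u|\le U$ on $[0,t]$. Splitting the convolution at time $k\tau$ shows that, for every unit vector $v$,
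$$|\xi(t)|\le U,\qquad |\langle v,\xi(t)\rangle|\le\Big(\rho\int_0^{k\tau}\langle v,u\rangle^2\Big)^{1/2}+2^{-r}U. \tag{10}$$

**Step 2: concealing directions.** Consider a finite set of labels $\alpha$. Each label is assigned one of the three factors of $\mathbb R^{3M}=(\mathbb R^M)^3$ and an integer *release index* $k_\alpha\ge0$. A *frame* is an orthonormal family $\mathcal V=(v_\alpha)$ in which each vector lies in its assigned factor.

**Lemma 4.1.** *Fix $N\in\mathbb N$ and $U,\vartheta>0$. Let $2^{-r}U\le\vartheta/3$, and let $M$ be at least $2rNU^2/\vartheta^2$ plus the number of labels. Suppose every frame defines an instance for (7), with $\phi_u=0$ and $u_0=0$, and that these instances have the following property.*

> **(H)** *Let $0\le k<N$, $t\in[k\tau,(k+1)\tau]$ and $|\xi|\le U$. Let two frames satisfy $v_\alpha=v'_\alpha$ whenever $k_\alpha\le k$, and $|\langle v_\alpha,\xi\rangle|,|\langle v'_\alpha,\xi\rangle|<\vartheta$ whenever $k_\alpha\ge k$. Then their disturbances agree at time $t$, and their output costs agree near $(\xi,\omega_t)$.*

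*Then, for every controller, there is a frame for which either $|u|$ exceeds $U$ somewhere on $[0,N\tau]$, or every label with $k_\alpha\ge N$ satisfies*
$$|\langle v_\alpha,\xi(t)\rangle|<\vartheta\quad(t\le N\tau),\qquad\int_0^{N\tau}\langle v_\alpha,u\rangle^2\le\tau\vartheta^2. \tag{11}$$

*Proof.* We may assume that $|u|\le U$ on $[0,N\tau]$ for every frame. Put $\delta^2=\vartheta^2/(9\rho)$, and note that $\delta^2\le\tau\vartheta^2$. We show by induction on $k\le N$ that some frame, with its closed-loop input $u$, satisfies
$$\int_0^{\min\{k,k_\alpha\}\tau}\langle v_\alpha,u\rangle^2\le\delta^2\qquad\text{for all }\alpha. \tag{12}$$
Any frame works for $k=0$. Let $\mathcal V$ and $u$ satisfy (12) for some $k<N$.

Compress the matrix $\int_0^{(k+1)\tau}uu^{\mathsf T}$ to any one of the three factors. The compression has trace at most $N\tau U^2$. So at most $N\tau U^2/\delta^2\le2rNU^2/\vartheta^2$ of its eigenvalues exceed $\delta^2$.

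Keep the vectors with $k_\alpha\le k$. Replace the others by orthonormal vectors that are orthogonal to the retained ones and lie in the span of the eigenvectors with eigenvalue at most $\delta^2$. The bound on $M$ leaves enough room. In the new frame $\mathcal V'$, each replaced vector satisfies
$$\int_0^{(k+1)\tau}\langle v'_\alpha,u\rangle^2\le\delta^2.$$

Let $k'\le k$ and $t\in[k'\tau,(k'+1)\tau]$. If $k_\alpha\ge k'$, the integrals of $\langle v_\alpha,u\rangle^2$ and $\langle v'_\alpha,u\rangle^2$ over $[0,k'\tau]$ are at most $\delta^2$. By (10), both corresponding coordinates of $\xi(t)$ have magnitude at most $2\vartheta/3$. Hence (H) applies along the trajectory throughout $[0,(k+1)\tau]$.

By Definition 1, $\mathcal V'$ produces the same input on that interval. This proves (12) for $k+1$. At $k=N$, (12) and (10) give (11). ∎

The integral bound in (11) implies that every subinterval of $[0,N\tau]$ of length $\tau$ contains a time at which $|\langle v_\alpha,u(t)\rangle|\le\vartheta$.

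**Step 3: the cost.** Fix the following $C^\infty$ functions.

- A step $\theta:\mathbb R\to[0,1]$, equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac12,\infty)$, with $0\le\theta'\le5$.
- A ramp $\psi:\mathbb R\to[0,4]$ with $\psi(w)=1+w$ on $[-\frac12,2]$, with $0\le\psi'\le1$, and with $\psi'$ compactly supported.
- A bump $\beta:\mathbb R\to[0,1]$, equal to $1$ on $[0,1]$ and compactly supported in $(-1,2)$.
- A radial saturation $\pi(w)=\varpi(|w|)w/|w|$ on $\mathbb R^M$. Here $\varpi(t)=t$ for $t\le200$, $0\le\varpi'\le1$, and $\varpi$ is constant for $t\ge201$.
- A drive $d(z)=Z\int_0^z\theta(|w|)\,dw$, where $Z:=10^5$.

We have $|\pi|\le201$ and $|D\pi|\le1$. The norm of $D^2\pi$ is bounded independently of $M$, because any second directional derivative can be computed in a subspace of dimension at most three. We will also use
$$w-\psi'(w)\le-\tfrac12\qquad\text{for }w\le\tfrac12. \tag{13}$$

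Fix integers $n\ge1$ and $J\ge0$. Write $\xi=(p,s,\zeta)\in(\mathbb R^M)^3$ and $\omega=(\lambda,\chi)\in\mathbb R^M\times\mathbb R$. The frame consists of vectors $v_{j,i}$ in the first factor, $w_j$ in the second, and $v$ in the third, for $0\le j\le J$ and $1\le i\le n$. Put
$$p_{j,i}=\langle v_{j,i},p\rangle,\qquad s_j=\langle w_j,s\rangle,\qquad z=\langle v,\zeta\rangle,\qquad p_{j,0}:=1.$$
Define
$$P_j=\sum_{i=1}^n\theta(s_j-40n-i)\,\theta(p_{j,i-1})\,\psi(p_{j,i})+\beta(\chi-j)\,\theta(s_j-41n-1)\,\theta(p_{j,n})\,\psi(z)$$
and
$$f(\xi,\omega)=\frac{|p|^2}{2}+\frac{|s|^2+|\zeta|^2}{2n}-d(z)-\sum_{j=0}^JP_j-n^2\Big(1-\theta\big(\tfrac zn-1\big)\Big)\Big\langle\pi\big(\tfrac\lambda n\big),\pi\big(\tfrac sn\big)\Big\rangle. \tag{14}$$
The disturbance will move on the compact curve
$$\Gamma=\{(\lambda(\chi),\chi):0\le\chi\le J\},\qquad\lambda(\chi)=44\sum_{j=0}^J\beta(\chi-j)\,w_j.$$
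At most three of these bumps are nonzero at once, so $|\lambda|\le77$ on $\Gamma$. At every point of $\Gamma$, at least one of them equals $1$.

We call the first $n$ terms of $P_j$ the *links* of chain $j$, its last term the *exit*, and the factors that depend on $s_j$ the *gates*. The last term of (14) is the *lever*.

The optimizer will lie in the direction $v$. Near $z=0$, this direction is visible only through an exit, which is reached by traversing $n$ links in order. The coordinate $s_j$ has stiffness $1/n$, so a force $\lambda$ of constant size moves its equilibrium past all the gates of chain $j$. For large $z$ the lever is switched off, which keeps the optimizer fixed.

**Step 4: smoothness.** We claim that the Hessian of $f$ with respect to $(\xi,\omega)$ is bounded on the whole space, independently of $n$, $J$ and $M$.

This is clear for the quadratic terms and for $d$. The lever has the form $n^2F(z/n,\lambda/n,s/n)$, where the Hessian of $F$ is bounded independently of $M$.

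The sum $\sum_jP_j$ is a function of the orthonormal coordinates $p_{j,i},s_j,z,\chi$. Each of its terms involves at most four coordinates and has bounded second derivatives. At any point, each row of its Hessian receives contributions from at most three terms:

- The coordinate $p_{j,i}$ occurs in two terms.
- At most one term contributes to the row of $s_j$, because the derivatives of the gates of chain $j$ have disjoint supports.
- Only exits with $\chi-j\in(-1,2)$ contribute to the rows of $z$ and $\chi$.

This Hessian is symmetric and has absolute row sums at most $K$, so its norm is at most $K$.

**Step 5: the PL inequality.** Fix $\omega\in\Gamma$, and let $g=|\nabla_\xi f(\xi,\omega)|$. Let $I$ be the number of indices $j$ with $s_j>40n$. For every other index, $P_j$ vanishes in a neighborhood of $\xi$.

We have $0\le\partial P_j/\partial s_j\le20$ and $\sqrt I\le|s|/(40n)$. Hence $|\nabla_s\sum_jP_j|\le|s|/(2n)$. The $s$-component of the gradient of (14) then gives
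$$\frac{|s|}{n}\le2g+154\Big(1-\theta\big(\tfrac zn-1\big)\Big). \tag{15}$$
Also, the derivative of the lever with respect to $z$ has magnitude at most $5\cdot77\cdot201<8\cdot10^4$.

*Points with $g<\frac12$.* We first show that $z>2n$.

Suppose that $z\le2n$ and $|z|\ge\frac12$. The exits are nondecreasing in $z$, so
$$\frac{\partial f}{\partial z}\le2-Z+8\cdot10^4<-1,$$
which contradicts $g<\frac12$.

Suppose instead that $|z|<\frac12$. By (15), $|s|<200n$, so the lever equals $-\langle\lambda,s\rangle$ near $\xi$. Choose $j$ with $\beta(\chi-j)=1$. Then
$$-\frac12<\frac{\partial f}{\partial s_j}\le\frac{s_j}{n}-44.$$
Thus $s_j>43n$, and all gates of chain $j$ equal $1$. Since $\theta'$ and $\psi$ are nonnegative,
$$\frac{\partial f}{\partial p_{j,i}}\le p_{j,i}-\theta(p_{j,i-1})\,\psi'(p_{j,i}).$$
Starting from $p_{j,0}=1$, inequality (13) and $g<\frac12$ give $p_{j,i}>\frac12$ successively for $i=1,\dots,n$. The exit of chain $j$ now yields
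$$\frac{\partial f}{\partial z}\le\frac zn-\psi'(z)<-\frac12,$$
which is again a contradiction.

Hence $z>2n$. The lever vanishes near $\xi$, and (15) gives $|s|<n$, so every $P_j$ vanishes near $\xi$ too. For $z\ge\frac12$ we have $d(z)=Zz-d_0$, with a constant $d_0\ge0$. Therefore, near $\xi$,
$$f=f^*+\frac{|p|^2}{2}+\frac{|s|^2+|\zeta-Znv|^2}{2n},\qquad f^*:=d_0-\frac{Z^2n}{2}. \tag{16}$$

The function $f(\cdot,\omega)$ is radially unbounded, since it is a positive definite quadratic plus terms of at most linear growth. Every critical point has $g<\frac12$ and so satisfies (16). It follows that, for every $\omega\in\Gamma$, the unique minimizer and the minimum value are
$$u^*=(0,0,Znv)\qquad\text{and}\qquad f^*.$$
Equation (16) also gives $f-f^*\le ng^2/2$ whenever $g<\frac12$.

*Points with $g\ge\frac12$.* By (15), $|s|\le Kng$, and hence $\sqrt I\le Kg$. Since $|\partial P_j/\partial p_{j,i}|\le21$,
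$$|p|\le g+21\sqrt{nI}\le K\sqrt n\,g.$$
The derivatives in $z$ of the drive, the lever and the sum of the exits are bounded, so $|\zeta|\le n(g+K)\le Kng$. Finally, $P_j\ge0$, the lever has magnitude at most $Kn$, and $|d(z)|\le Z|\zeta|$. Substituting in (14) gives $f-f^*\le Kng^2$.

Steps 4 and 5 provide a universal $K_1\ge1$ such that
$$\nabla f\text{ is }K_1\text{-Lipschitz},\qquad|\nabla_\xi f|^2\ge\frac{2}{K_1n}(f-f^*)\quad\text{for }\omega\in\Gamma. \tag{17}$$

**Step 6: the disturbance.** Let $n$ be the largest multiple of $4$ with $K_1^2n\le\kappa$. For $\kappa_0\ge4K_1^2$, we have $n\ge\kappa/(2K_1^2)$. Put $N=\lceil t_f/\tau\rceil$ and $J=\lceil4N/n\rceil+1$. Define $\omega_t=(\lambda(\chi_t),\chi_t)$ by
$$\dot\chi=\frac{4}{n\tau}\,\theta(J-\chi),\qquad\chi_0=0.$$
Then $\omega$ solves the Lipschitz exosystem $\dot\omega=\frac4{n\tau}\theta(J-\chi)\,(\lambda'(\chi),1)$, which leaves $\Gamma$ forward invariant. Moreover,
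$$|\dot\omega_t|\le\frac{K_2}{n\tau}\quad(t\ge0),\qquad\chi_t=\frac{4t}{n\tau}\quad(t\le N\tau).$$

Let $k_j=\max\{0,(j-1)n/4\}$. Give $w_j$ the release index $k_j$, give $v_{j,i}$ the index $k_j+i-1$, and give $v$ the index $N$. We verify (H) with $\vartheta=\frac14$, without using the restriction $|\xi|\le U$. Take $k$, $t$, $\xi$ and two frames as in (H).

- *Disturbance.* If $\beta(\chi_t-j)\ne0$, then $k+1>(j-1)n/4$, so $k_j\le k$. Thus $\omega_t$ involves only vectors shared by the two frames.
- *Drive and lever.* Since $|z|<\frac14$, both $d(z)$ and $\theta(z/n-1)$ vanish nearby. These two terms are therefore locally independent of the frame, as is the quadratic part.
- *Chains with $k_j>k$.* Here $|s_j|<\frac14$, so $P_j$ vanishes nearby.
- *Links of chains with $k_j\le k$.* If $k_j+i-1\le k$, link $i$ involves only shared vectors. Otherwise $i\ge2$ and $v_{j,i-1}$ has release index at least $k$. Then $\theta(p_{j,i-1})$ vanishes nearby.
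- *Exits.* If $k\le k_j+n-1$, then $\theta(p_{j,n})$ vanishes nearby. If $k\ge k_j+n$, then $\chi_t\ge4k/n\ge j+3$, so $\beta(\chi-j)$ vanishes nearby.

This proves (H). The last item says that each exit closes before its chain can be completed.

**Step 7: scaling.** Put $\Lambda=\nu n\tau/K_2$. Use the disturbance $\Lambda\omega_t$ and the cost
$$\phi_y(y)=\frac{\ell\Lambda^2}{K_1}\,f(y/\Lambda).$$
By (17) and $K_1^2n\le\kappa$, Assumption 2 holds. The disturbance has speed at most $\nu$, and (H) holds with $\vartheta=\Lambda/4$. The optimizer is $(0,0,Rv)$, where
$$R=Zn\Lambda=\frac{Zn^2\tau\nu}{K_2}\ge c\,\kappa^2T\nu.$$

Apply Lemma 4.1. Its first alternative gives (a). Its second alternative, applied to $v$, gives (b), because $\vartheta\le R/2$ and $\tau\le T$.

Finally, $U/\vartheta=4ZnU/R$, and there are $(J+1)(n+1)+1$ labels. This gives the stated sizes of $r$ and $M$. ∎

### 4.3 Proof of Theorem 3.3

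Achievability is Theorem 3.1. Conversely, suppose that (6) is achievable on the plants and instances named in the theorem. Evaluating (6) at $t=0$ for a constant disturbance shows that $a\ge1$.

**Step 1: the gain.** Apply Theorem 3.2 with $U=(a+1)R+\gamma\nu$. Estimate (6) excludes alternative (a). Alternative (b) gives
$$R/2\le aRe^{-b(t_f-T)}+\gamma\nu.$$
None of $R,a,b,\gamma$ depends on $t_f$. Letting $t_f\to\infty$ yields $\gamma\ge R/(2\nu)$, which is the claimed bound.

**Step 2: the overshoot.** Take (14) with $n=1$ and $J=0$, and use the constant disturbance $\omega=(44w_0,0)\in\Gamma$. Put $\varepsilon=K_1/\sqrt\kappa\le1$ and
$$\phi_y(p,s,\zeta,\omega)=\frac{\ell}{K_1}\,f(p,\varepsilon s,\zeta,\omega).$$
The substitution $s\mapsto\varepsilon s$ does not increase the Lipschitz constant of the gradient. It multiplies the PL constant by at least $\varepsilon^2$. By (17), Assumption 2 holds. The optimizer is $(0,0,Zv)$, so (6) gives $|u|\le U:=(a+1)Z$.

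Suppose that $\varepsilon U<40$. Then all gates vanish near every $\xi$ with $|\xi|\le U$. If also $|z|<\frac14$, the cost is locally independent of $v$. Give $v$ the release index $N$, and give the other two vectors the index $0$. Then (H) holds with $\vartheta=\frac14$, for any $N$.

Lemma 4.1 and (6) now give
$$Z-\tfrac14\le aZe^{-b(N-1)\tau},$$
which is false for large $N$. Hence
$$2a\ge a+1\ge\frac{40\sqrt\kappa}{K_1Z}.$$

**Step 3: the rate.** We use a geometrically scaled chain, following the idea of [5]. Let $n\ge1$ and $q=e^{-1/n}$, so that $\sum_{i\ge0}q^{2i}\le2n$. For a frame $v_0,\dots,v_N$ in the first factor, put $X_i=q^{-i}\langle v_i,\xi\rangle$ and $X_{-1}=1$. Define
$$W(\xi)=\frac{|\xi|^2}{2}-\sum_{i=0}^Nq^{2i}\,\theta(X_{i-1})\,\psi(X_i),\qquad u^*=\sum_{i=0}^Nq^iv_i.$$
In frame coordinates, the Hessian of the sum is tridiagonal with bounded entries. So $\nabla W$ is $K$-Lipschitz. Writing $W_i=\langle v_i,\nabla W\rangle$, we have
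$$W_i=q^i\big(X_i-\theta(X_{i-1})\psi'(X_i)-q^2\theta'(X_i)\psi(X_{i+1})\big),$$
where the last term is absent for $i=N$.

Let $i_0$ be the first index with $X_{i_0}<\frac12$, and set $i_0=N+1$ if there is none.

- For $i<i_0$, we have $W_i=q^i(X_i-\psi'(X_i))$, and hence $q^i|X_i-1|\le|W_i|$.
- For $i\ge i_0$, we have $q^i|X_i-1|\le|W_i|+22q^i$.
- If $i_0\le N$, then (13) gives $|W_{i_0}|\ge q^{i_0}/2$.

The components of $\xi-u^*$ and $\nabla W$ orthogonal to the frame are equal. Together these facts give
$$|\xi-u^*|\le\big(1+44\sqrt{2n}\big)|\nabla W(\xi)|.$$
Since $W$ is radially unbounded, $u^*$ is its unique minimizer. By smoothness,
$$W(\xi)-W(u^*)\le K|\xi-u^*|^2\le Kn|\nabla W(\xi)|^2.$$
For $\kappa\ge\kappa_0$, we can thus choose $n\ge\kappa/K$, independently of $N$, so that a multiple of $W$ satisfies Assumption 2 with $\omega\equiv0$.

Give $v_i$ the release index $i$, and set $\vartheta=q^N/4$. Under the hypotheses of (H), all terms with $i>k$ vanish nearby, so (H) holds. Since $|u^*|\le\sqrt{2n}$, estimate (6) gives $|u|\le U:=(a+1)\sqrt{2n}$. Lemma 4.1, applied to $v_N$, and (6) yield
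$$\tfrac34e^{-N/n}\le a\sqrt{2n}\,e^{-b(N-1)\tau}.$$
Letting $N\to\infty$ gives $b\le1/(n\tau)\le K/(\kappa T)$. ∎

### 4.4 Proof of Corollary 3.4

Use the instances of Section 4.2 with $T=1$, $t_f=N\tau$ and $\nu=\Delta/\tau$, and put $f_k=\phi_{k\tau}$. The bound on $\nabla f_{k+1}-\nabla f_k$ follows from the Lipschitz continuity of $\nabla\phi_y$. Let $M$ be at least $NQ$ plus the number of labels.

After the points of round $k$ have been selected, replace all frame vectors with release index at least $k$. Choose the replacements orthonormal, and orthogonal both to the retained vectors and to all points selected so far.

For each earlier round $k'$, the old and new vectors with index at least $k'$ are orthogonal to the points of that round. By (H), which Step 6 established without a bound on $|\xi|$, all earlier answers remain valid. In the final frame, $v$ is orthogonal to every selected point. Each point is therefore at distance at least $R\ge c\kappa^2\Delta$ from the minimizer. ∎

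## 5. Examples

Two closed-form examples show how the lower bounds differ from the behavior of convex costs.

**Example 1 (a moving optimizer).** Consider a scalar cascade of lags, with $\phi_u=0$, $\phi_y(\xi,\omega)=\frac\mu2\xi^2-\omega\xi$ and $\omega_t=\nu t$. The optimizer $\omega_t/\mu$ moves at speed $\nu/\mu$. Along the ramp solution of (3),
$$\xi-u_t^*=-\frac{\nu}{\eta\mu^2}.$$
So the factor $\kappa^2$ is easy to produce for the gradient flow itself. Here, however, a controller that measures $\omega_t$ removes the input error by applying $u=\omega_t/\mu$. In Theorem 3.2 the disturbance is also measured, and the error remains.

**Example 2 (a fixed optimizer).** Consider (7), started at rest, with $\ell=1$ and $\phi_u=0$. Suppose that every $\phi_t$ is $\mu$-strongly convex with the same minimizer $u^*$. Run (3) with $\eta=\mu/(4T)$. Let $\tilde u=u-u^*$, and use the norm of Section 4.1 with $b=\eta\mu/2$.

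The disturbance does not enter the state equation. Hence $\|\tilde y\|\le\frac\mu4(\|\tilde u\|+\|\tilde y\|)$, and so $\|\tilde y\|\le\frac\mu3\|\tilde u\|$. Also,
$$\tfrac12\tfrac{d}{dt}|\tilde u|^2\le-\eta\mu|\tilde u|^2+\eta|\tilde u||\tilde y|.$$
Integrating with the weight $e^{2bt}$ gives $|\tilde u(t)|\le e^{-bt}|\tilde u(0)|$, however fast the disturbance varies.

For a fixed optimizer on these plants, strong convexity thus allows $a=1$ and $\gamma=0$. The PL inequality with the same constants forces $a\ge c\sqrt\kappa$ and $\gamma\ge c\kappa^2T$.

## 6. Conclusions

For smooth PL costs with large condition number, we determined the best dimension-free overshoot, decay rate and disturbance gain, up to universal factors. The result is a worst case over plants of a given lag, and it covers all deterministic causal controllers that observe the output cost locally. The gradient flow is optimal in all three respects, so the hybrid acceleration proposed in [1] cannot improve these orders without assumptions beyond the PL inequality. The worst-case error can come entirely from changes in the shape of the cost, with no motion of the optimizer. The optimal constants in a fixed dimension, and for randomized controllers evaluated in expectation, are not determined here.
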